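# Robust Generalization Without State Supervision for Well-Covered Automata and I.I.D. Training Letters

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained end-to-end on a regular language often fails on strings longer than those it was trained on. Supervising the states of the underlying automaton helps, but it requires knowing the automaton. We prove that this supervision is unnecessary when the automaton is strongly connected and its reachable pairs of states are well covered, and the training strings have i.i.d. letters and geometric lengths with a large enough polynomial mean. Given labeled training strings and black-box access to any classifier, a polynomial-time algorithm recovers an exact quotient of the automaton and uses it to repair the classifier. The errors of the given classifier may be adversarial, and their rate is unrestricted. The repaired classifier nearly retains the in-distribution accuracy, and it is affected by a shift only through the distribution of one state and a suffix of bounded length. For aperiodic automata, it therefore keeps this accuracy at all sufficiently large lengths when the letter distribution is unchanged. For primitive permutation automata, any inverse-polynomial advantage over constant classifiers yields the exact language.

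## 1 Introduction

Sequence models can be accurate on their training distribution and fail when strings get longer or symbol frequencies change. Dan, Bastani and Roth (2022) studied this failure for regular languages. They generate strings from an *edge Markov chain*, which emits each letter with a probability depending on the current state of a deterministic finite automaton (DFA).

Suppose these probabilities shift by $\epsilon$. For $n$ states and length $t$, they bound the added error by $2tn^{t+1}\epsilon$ for an end-to-end model and by $2t^2\epsilon$ for a compositional model trained on state sequences. Their experiments also favor state supervision. Since that supervision presupposes the DFA, they ask whether a "free" auxiliary signal could take its place.

Behind this is a more basic question. Is robust generalization a harder computational problem than in-distribution learning? We show that, under the following assumptions, it is not:

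- The DFA is strongly connected.
- Reachable pairs of states are not rare, as measured by a coverage parameter $\kappa$.
- Training letters are i.i.d., and training lengths are geometric with mean at least $\mathrm{poly}(\kappa/\gamma)$, where $\gamma$ is the accuracy we are willing to lose. Any minimum length may be imposed.

Let $g$ be any classifier, with error $L_P(g)$ on the training distribution $P$. Using end-to-end labels and queries to $g$, we construct a classifier $h$ in polynomial time. If the DFA is also aperiodic, then

$$L_Q(h)\le L_P(g)+\gamma+\mathrm{poly}(\kappa/\gamma)\,\epsilon$$

for every edge Markov chain $Q$ with shift $\epsilon$ and any fixed length $t\ge\mathrm{poly}(\kappa/\gamma)$. Neither the bound nor the cost of constructing $h$ depends on $t$.

The difficulty is that $g$ may be wrong on 10% or 49% of strings, in an arbitrary pattern. It cannot be treated as a membership oracle. Fitting an approximate automaton is also insufficient, because a single wrong transition can ruin predictions on long strings.

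Our solution is a free auxiliary signal. Split a training string as $xz$ and multiply its label by $g(yz)$, for an unrelated prefix $y$. The mean of this product given $x$ depends only on the state reached by $x$, whatever $g$ is. Our main technical result shows that this function of $x$ is close to a linear combination, with bounded weights, of the functions obtained by inserting $x$ into random contexts and querying $g$. Its accuracy improves with the length of $z$ and does not depend on the error rate of $g$. Linear regression therefore learns it well enough to recover transitions exactly.

**Contributions.** Section 3 defines the repair problem. Section 4 shows that the auxiliary signal is learnable (Theorem 4.3) and gives the reduction (Theorem 4.7). It then derives the length-independent bound (Theorem 4.8) and conditions under which a weak classifier yields the exact language (Theorem 4.9). Section 5 bounds $\kappa$ for natural families and discusses the assumptions. The polynomials are large, and we make no claim of practicality.

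## 2 Related Work

**Learning automata from imperfect teachers.** Angluin (1987) learns DFAs from exact membership and equivalence queries. The closest earlier result we know is that of Ron and Rubinfeld (1995), who correct a teacher of any error rate below $1/2$ under the uniform distribution. Their teacher's errors are independent and random. Angluin et al. (1997) allow malicious errors, but the cost grows with the number of corrupted strings, which is exponential in our setting. We allow arbitrary errors at any rate, and we also use correctly labeled random examples.

Automata extracted from recurrent networks can outperform the networks (Giles et al., 1992); see Weiss et al. (2018) for extraction by queries. Our algorithm gives a guarantee of this kind for arbitrary classifiers.

**Length generalization.** Chen et al. (2025) show that exact labels on all strings of length at most $2n-2$ suffice for $n$-state DFAs. Henry et al. (2026) prove probabilistic length generalization using partially ordered automata, whose runs are eventually absorbed. Rajaraman et al. (2026) compose short computations into long ones, given state labels or a verifier for the final state. We observe no states.

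Learning DFAs from examples alone is hard under cryptographic assumptions, even for uniform strings (Kearns and Valiant, 1994; Daniely and Vardi, 2021). This is why we take $g$ as given. Cheng (2026) learns *random* DFAs from examples alone, with a main guarantee at the training length. Our automata need not be random.

**Self-correction.** Turning a weak predictor into an exact one follows the tradition of Goldreich and Levin (1989) and Blum et al. (1993), where the algebraic structure is known in advance. Here it is unknown and need not be a group. We also use random features (Rahimi and Recht, 2008), standard state merging, and a discrete form of the Nikolskii inequalities for shift-invariant spaces (Borwein and Erdélyi, 2006).

## 3 Repairing Classifiers for Regular Languages

Let $M=(S,\Sigma,\delta,s_0,F)$ be a DFA with $n$ states. We write $sx$ for the state reached from $s$ on the string $x$. We treat $F$ as a map $S\to\{\pm1\}$, so the target is $f^*(x)=F(s_0x)$. The loss is $L_Q(h)=\Pr_{x\sim Q}[h(x)\ne f^*(x)]$. As in Dan et al. (2022), $\mathrm{TV}$ denotes the $\ell_1$ distance.

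An equivalence relation $\equiv$ on $S$ is a *congruence* if $s\equiv s'$ implies $s\sigma\equiv s'\sigma$ for every letter $\sigma$. Its classes are the states of a *quotient* of $M$. We write $[s]$ for the class of a state $s$ and $[x]$ for the class of $s_0x$. The DFA is *simple* if its only congruences are equality and the relation with one class. It is a *permutation automaton* if each letter permutes $S$.

**Training distribution.** Fix a distribution $p$ on $\Sigma$ and integers $N_{\min}\ge0$ and $T\ge2$. A string drawn from $P$ has i.i.d. letters from $p$ and length $N_{\min}+J$, where $\Pr[J=j]=T^{-1}(1-T^{-1})^j$ for $j\ge0$. When $N_{\min}=0$, this is an edge Markov chain whose emission and stopping probabilities are the same in every state. A large $N_{\min}$ denies the learner all short strings.

**Coverage.** Let $\kappa\ge\max(n,2)$ be an integer. Let $U$ be the law of a string with i.i.d. letters from $p$ and length uniform on $\{0,\dots,\kappa-1\}$. We call $M$ *$\kappa$-covered* if it is strongly connected, $p(\sigma)\ge1/\kappa$ for all $\sigma$, and

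$$\Pr_{x\sim U}\big[(sx,s'x)=(sw,s'w)\big]\ge\kappa^{-2}\qquad\text{for all }s,s'\in S,\ w\in\Sigma^*.$$

If $p$ has full support, every strongly connected DFA is $\kappa$-covered for some $\kappa$. For fixed $p$, strongly connected permutation automata have $\kappa=O(n^4)$ (Lemma 5.1).

**The repair problem.** The learner knows $\kappa,N_{\min},T$ and an accuracy $\gamma\in(0,1/4]$. It receives independent examples $(x,f^*(x))$ with $x\sim P$, whose letters also supply samples from $p$. It may query a fixed, arbitrary function $g:\Sigma^*\to\{\pm1\}$.

Our learner outputs a quotient of $M$, one string $u_c$ for each class $c$, and a suffix length $\tau$. These define the *repaired classifier*

$$h(xv)=g(u_{[x]}\,v)\qquad\text{for }|v|=\tau. \tag{1}$$

On strings shorter than $\tau$, set $h=g$. Thus $h$ replaces all but the last $\tau$ letters by one of at most $n$ stored prefixes and calls $g$ once.

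## 4 Theoretical Analysis

Except in Theorem 4.3, $M$ is $\kappa$-covered throughout this section. Constants in $O(\cdot)$ are absolute.

### 4.1 Background on Shifts and Stationarity

The *summary* of a string $xv$ with $|v|=\tau$ is the pair $(s_0x,v)$. A shorter string is its own summary. Let $Q_\tau$ be the law of the summary under $Q$.

**Lemma 4.1.** *If $h$ has the form (1), then $L_Q(h)\le L_P(h)+\mathrm{TV}(P_\tau,Q_\tau)$ for every distribution $Q$.*

Indeed, the summary determines both $h$ and $f^*$, so the error event is an event about summaries. This is Lemma 4.1 of Dan et al. (2022), applied to summaries.

A random letter $\sigma\sim p$ defines the *state chain* $s\mapsto s\sigma$ and the *pair chain* $(s,s')\mapsto(s\sigma,s'\sigma)$.

**Lemma 4.2.** *Let $K$ be the transition matrix of either chain. There is a stochastic matrix $K^\infty$ with $KK^\infty=K^\infty K=K^\infty$ such that every distribution $\mu$ satisfies*

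$$\|\mu-\mu K^\infty\|_1\le8\kappa^3\|\mu-\mu K\|_1.$$

*The unique stationary distribution $\pi$ of the state chain satisfies $\pi(s)\ge\kappa^{-2}$ for all $s$.*

Appendix A.1 has the proof. We now fix the parameters

$$\tau=\Big\lceil\frac{\kappa^3}{\gamma^2}\Big\rceil,\quad b=\Big\lceil\kappa^2\ln\frac{2\kappa^4}{\gamma}\Big\rceil,\quad \xi=\frac{\gamma^2}{\kappa^5b^2},\quad q=\Big\lceil\frac{\kappa^4}{\xi^2}\Big\rceil,\quad N=\max(N_{\min},2\kappa q),$$

and assume $T\ge2\kappa q/\gamma$. Note that $N\ge\tau$.

Let $P'$ be $P$ conditioned on length at least $N$. The excluded event has probability at most $\gamma$, so $\mathrm{TV}(P,P')\le2\gamma$. By memorylessness, a string from $P'$ is $yz$, where $y$ has i.i.d. letters and length distributed as $J$, and $z\sim p^N$ is independent of $y$.

The law $\mu$ of $s_0y$ satisfies $\mu=T^{-1}\mathbf 1_{s_0}+(1-T^{-1})\mu K$, where $K$ is the state chain. Hence $\|\mu-\mu K\|_1\le2/T$, and Lemma 4.2 gives

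$$\|\mu K^j-\pi\|_1\le\frac{16\kappa^3}{T}\le\frac{\gamma}{2\kappa^2}\qquad\text{for all }j\ge0. \tag{2}$$

### 4.2 A Free Auxiliary Signal

For a state $s$ and a string $y$, define

$$\Theta_s(y)=\mathbb E_{z\sim p^N}\big[F(sz)\,g(yz)\big].$$

A training string of length $N+m$ can be written $xz$ with $|x|=m$. For any fixed $y$,

$$\mathbb E\big[f^*(xz)\,g(yz)\mid x\big]=\Theta_{s_0x}(y). \tag{3}$$

So we have noisy examples of a function of the hidden state. The next theorem shows that $g$ itself supplies the features needed to learn it.

**Theorem 4.3.** *Let $M$ be any DFA with $n$ states whose state chain has a stationary distribution $\pi$ with $\pi(s_0)>0$. Let $m,q\ge1$ and $N\ge qm$ be any integers. Given any $w:\Sigma^N\to[-1,1]$, put $\theta(s)=\mathbb E_{z\sim p^N}[F(sz)w(z)]$.*

*Draw a context $(u,v)$ by choosing $j$ uniformly from $\{1,\dots,q\}$ and then, independently, $u\sim p^{(j-1)m}$ and $v\sim p^{N-jm}$. There is a real function $\omega$ on contexts with $\mathbb E[\omega^2]\le q$ and*

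$$\mathbb E_{x\sim p^m}\Big(\theta(s_0x)-\mathbb E_{u,v}\big[\omega(u,v)\,w(uxv)\big]\Big)^2\le\frac{n^2}{q\,\pi(s_0)}.$$

Appendix A.2 has the proof. The idea is as follows. Suppose a function $\psi$ on $\Sigma^m$ is nearly orthogonal to the features $x\mapsto w(uxv)$. Projecting $\psi$ out of $q$ disjoint blocks then barely changes $w$. The same projections drain a bounded energy from the automaton, until it scarcely responds to $\psi$. So $\psi$ is nearly orthogonal to $x\mapsto\theta(s_0x)$ too.

Taking $w(z)=g(yz)$ and running a regression on the labels (3) gives the following.

**Lemma 4.4.** *Given a string $y$, a length $0\le m<2\kappa$ and $\zeta\in(0,1)$, we can compute, with probability $1-O(\zeta)$, a predictor of $x\mapsto\Theta_{s_0x}(y)$ with root mean square error at most $3\xi$ under $p^m$. Constructing it, and evaluating it at any $x\in\Sigma^m$, takes time $\mathrm{poly}(T,N,|y|,1/\zeta)$ with queries to $g$.*

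Appendix A.3 has the proof.

### 4.3 From the Signal to an Automaton

We can now evaluate a function of the state on strings of our choice. This lets us merge states that the signal does not separate.

**Lemma 4.5.** *In time $\mathrm{poly}(T,N)$ and with probability $1-O(\gamma)$, we can compute a quotient of $M$ such that*

$$\mathbb E_y\big|\Theta_s(y)-\Theta_{s'}(y)\big|\le5\gamma/\kappa^2\qquad\text{whenever }s\equiv s', \tag{4}$$

*where $y$ has its law under $P'$.*

Appendix A.4 has the proof. The quotient is exact: it computes $[x]$ correctly for every string $x$. The next lemma shows that it retains everything in the distant past that contributes to the accuracy of $g$.

**Lemma 4.6.** *Fix a quotient satisfying (4). Write a string from $P'$ as $uv$ with $|v|=\tau$. For each class $c$, draw $u_c$ from the law of $u$ given $[u]=c$. Then the classifier (1) satisfies*

$$\mathbb E\big[L_{P'}(h)\big]\le L_{P'}(g)+O(\gamma).$$

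*If $M$ is a permutation automaton, this also holds with $\tau=0$.*

Appendix A.5 has the proof.

### 4.4 Robust Generalization

Together, these lemmas give our main result.

**Theorem 4.7.** *There are a polynomial $T_0$ and an algorithm with the following property. Let $M$ be $\kappa$-covered, let $P$ be as in Section 3 with $T\ge T_0(\kappa/\gamma)$, and let $g$ be any classifier. The algorithm uses labeled examples from $P$ and queries to $g$, and runs in time $\mathrm{poly}(T,N_{\min})$. With probability at least $1-\gamma$, it outputs a quotient of $M$ and a classifier $h$ of the form (1), with $\tau=O(\kappa^3/\gamma^2)$, such that*

$$L_Q(h)\le L_P(g)+\gamma+\mathrm{TV}(P_\tau,Q_\tau)$$

*for all distributions $Q$ on $\Sigma^*$ simultaneously. For permutation automata one may take $\tau=0$, so that $h$ is a DFA with at most $n$ states.*

Appendix A.6 has the proof, which needs $T\ge\tilde O(\kappa^{23}/\gamma^5)$. The compositional bound of Dan et al. (2022) also measures shift through state distributions, but it sums a term over every position and requires state labels. Here there is one term, and the training labels are end-to-end.

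**Theorem 4.8.** *In Theorem 4.7, suppose also that the state chain is aperiodic. The algorithm can then ensure the following, for some $\tau'=\mathrm{poly}(\kappa/\gamma)$. Let $Q$ generate strings of any fixed length $t\ge\tau'$ from an edge Markov chain on $M$, and let $\epsilon=\max_s\mathrm{TV}(Q(\cdot\mid s),p)$. Then*

$$L_Q(h)\le L_P(g)+\gamma+\tau'\epsilon.$$

Appendix A.7 has the proof. In particular, increasing the length alone costs at most $\gamma$.

### 4.5 Exact Recovery from a Weak Classifier

If the quotient separates accepting states from rejecting ones, the training labels determine the whole language.

**Theorem 4.9.** *Under the assumptions of Theorem 4.7, suppose one of the following holds.*

*(a) $M$ is simple, and $L_P(g)<L_P(g')-\gamma$ for every classifier $g'$ that depends only on the last $\tau$ letters. Here $\tau$ is as in Theorem 4.7, so for permutation automata only constant $g'$ need be considered.*

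*(b) $M$ is a permutation automaton, and $\Pr_P[g(x)=f^*(x)\mid s_0x=s]\ge\frac12+Cn^2\gamma$ for every state $s$, where $C$ is a sufficiently large absolute constant.*

*Then in time $\mathrm{poly}(T,N_{\min})$, with probability at least $1-2\gamma$, we can compute a DFA that accepts exactly the language of $M$.*

Appendix A.8 has the proof. This DFA has zero error under every shift.

A strongly connected permutation automaton is simple exactly when its transition group is primitive. This holds with probability tending to one when two or more letters act as independent random permutations (Dixon, 1969). If half the states of a primitive permutation automaton accept, then 51% in-distribution accuracy is enough for exact recovery.

## 5 Examples and Limitations

### 5.1 Automata with Polynomial Coverage

Say that $M$ has *window $k$* if $S\subseteq\Sigma^k\times R$ for some finite set $R$, and reading $\sigma$ in state $(a,r)$ leads to

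$$\big(\text{the last }k\text{ letters of }a\sigma,\ \rho_{a\sigma}(r)\big),$$

where each $\rho_{a\sigma}$ is a permutation of $R$. Window $0$ gives the permutation automata, including the parity and modulo languages of Dan et al. (2022). Larger windows give automata that merge states and still have unbounded memory, such as those counting a pattern modulo an integer.

**Lemma 5.1.** *If $M$ is strongly connected with window $k$, and $p(\sigma)\ge\eta>0$ for all $\sigma$, then $M$ is $\kappa$-covered for $\kappa=\lceil2|R|^4\eta^{-2k-1}\rceil+k+1$.*

Appendix A.9 has the proof.

### 5.2 Effect of the Assumptions

**Some coverage assumption is needed.** Take uniform binary letters. Let the first target accept everything. Let the second count consecutive ones, flip a bit and reset the count whenever it reaches $k$, and accept when the bit has its initial value. This DFA is strongly connected and aperiodic, with $2k$ states.

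The two targets differ with $P$-probability at most $(N_{\min}+T)2^{-k}$. So $g\equiv1$ is accurate for both, and they cannot be distinguished from $o(2^k/(N_{\min}+T))$ examples. Yet by symmetry of the bit, they differ on a fraction of long strings that tends to $1/2$.

**Training lengths must vary.** The parity of the zeros and the parity of the ones agree on all strings of even length and disagree on all strings of odd length. A single training length therefore cannot support Theorem 4.8.

**State-dependent training emissions are not covered.** The test distribution may be any edge Markov chain, but Theorem 4.3 uses the independence of the training letters. We do not know whether the reduction holds for general training chains.

## 6 Conclusion

For well-covered automata and training strings with i.i.d. letters and sufficiently spread geometric lengths, robust generalization reduces in polynomial time to in-distribution accuracy. State supervision may still help in finding an accurate model. Once such a model exists, the state information needed to extend its accuracy can be recovered from the model and the ordinary labels. It remains open to treat state-dependent training emissions and transient start states, and to reduce the polynomials to a practical size.

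## A Proofs

String lengths and rejection sampling make some running times random. We stop any such step after a suitable polynomial multiple of its expected time and count this as a failure. Markov's inequality bounds the added failure probability.

### A.1 Proof of Lemma 4.2

Let $\bar K=\kappa^{-1}\sum_{\ell<\kappa}K^\ell$. By coverage, $\bar K(a,a')\ge\kappa^{-2}$ whenever $a'$ is reachable from $a$. For the state chain, this is the case $s=s'$ of the definition. Since $M$ is strongly connected, $\pi$ is unique, and $\pi=\pi\bar K$ gives $\pi(s)\ge\kappa^{-2}$.

After $i$ steps of $\bar K$, the chain lies outside all closed communicating classes with probability at most $(1-\kappa^{-2})^i$. Inside such a class, two copies can be coupled to meet at each step with probability at least $\kappa^{-2}$. So after $i$ further steps, the law is within $2(1-\kappa^{-2})^i$ in $\ell_1$ of the $K$-stationary law of that class.

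It follows that $K^\infty=\lim_j\bar K^j$ exists and has $K$-stationary rows. Since $K$ commutes with $\bar K$, we have $KK^\infty=K^\infty K=K^\infty$.

Write $\bar K^j-K^\infty=\bar K^i(\bar K^{j-i}-K^\infty)$ with $i=\lfloor j/2\rfloor$. The two estimates show that each row of this matrix has $\ell_1$ norm at most $4(1-\kappa^{-2})^{\lfloor j/2\rfloor}$. These bounds sum to $8\kappa^2$. Finally,

$$\mu-\mu K^\infty=(\mu-\mu\bar K)\sum_{j\ge0}(\bar K^j-K^\infty),$$

and $\|\mu-\mu\bar K\|_1\le\kappa\|\mu-\mu K\|_1$. ∎

### A.2 Proof of Theorem 4.3

We first show that a sequence from a low-dimensional shift-invariant space cannot have a late spike.

**Lemma A.1.** *Let $\mathcal V$ be a linear space of real sequences $(a_j)_{j\ge0}$ that has dimension at most $d$ and is closed under the shift $(a_j)\mapsto(a_{j+1})$. Every $a\in\mathcal V$ satisfies $|a_q|\le\frac d{q+1}\sum_{j\ge0}|a_j|$.*

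*Proof.* Restrict the sequences to $\{0,\dots,q\}$, with the $\ell_1$ norm. By Auerbach's lemma, this finite-dimensional normed space has a basis of unit vectors $e^1,\dots,e^{d'}$, $d'\le d$, whose coordinate functionals have norm one. So every $a'\in\mathcal V$ satisfies

$$|a'_j|\le\Big(\sum_i|e^i_j|\Big)\sum_{\ell=0}^q|a'_\ell|\qquad(0\le j\le q).$$

Since $\sum_{j\le q}\sum_i|e^i_j|=d'$, some $j^*\le q$ has $\sum_i|e^i_{j^*}|\le d/(q+1)$. Apply the inequality at $j^*$ to the shifted sequence $a'_j=a_{j+q-j^*}$. ∎

**Step 1: duality.** Unmarked norms and inner products are those of $L^2$ under the relevant law. Put $\ell(x)=\theta(s_0x)$ and $\xi_0=n/\sqrt{q\pi(s_0)}$. Define an operator and its adjoint by

$$(\Phi\omega)(x)=\mathbb E_{u,v}[\omega(u,v)w(uxv)],\qquad(\Phi^*\psi)(u,v)=\mathbb E_x[\psi(x)w(uxv)].$$

We must show that $\ell$ lies in the compact convex set $\{\Phi\omega+e:\|\omega\|\le\sqrt q,\ \|e\|\le\xi_0\}$. By the separating hyperplane theorem, it suffices to prove

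$$\langle\psi,\ell\rangle\le\sqrt q\,\|\Phi^*\psi\|+\xi_0\qquad\text{whenever }\|\psi\|=1. \tag{5}$$

Fix such a $\psi$. For $z\in\Sigma^N$, let $k(z)=\mathbb E_x[\psi(x)F(s_0xz)]$. Then $|k|\le1$ and $\langle\psi,\ell\rangle=\langle k,w\rangle$.

**Step 2: projecting $\psi$ out of each block.** Write $z=x_1\cdots x_qz'$ with $|x_j|=m$. Let $\Pi_j$ be the orthogonal projection onto $\psi$ in block $j$. That is, for $|u|=(j-1)m$,

$$(\Pi_jw)(uxv)=\psi(x)\,\mathbb E_{x'}[\psi(x')w(ux'v)].$$

These projections commute because they act on disjoint sets of independent letters. Hence $\Pi=\prod_{j=1}^q(I-\Pi_j)$ is an orthogonal projection, and $I-\Pi\preceq\sum_j\Pi_j$. Therefore

$$\|w-\Pi w\|^2\le\sum_j\|\Pi_jw\|^2=q\|\Phi^*\psi\|^2.$$

Using $\|k\|,\|w\|\le1$, we get

$$\langle k,w\rangle=\langle k,w-\Pi w\rangle+\langle\Pi k,w\rangle\le\sqrt q\,\|\Phi^*\psi\|+\|\Pi k\|.$$

It remains to prove $\|\Pi k\|\le\xi_0$.

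**Step 3: the energy identity.** Let $A_x$ be the matrix with $(A_xV)(s)=V(sx)$ for $V\in\mathbb R^S$, so that $A_{xx'}=A_xA_{x'}$. Put

$$\Psi=\mathbb E_{x\sim p^m}[\psi(x)A_x],\qquad\tilde A_x=A_x-\psi(x)\Psi.$$

We have $k(z)=(\Psi A_{x_1}\cdots A_{x_q}A_{z'}F)(s_0)$, and $I-\Pi_j$ replaces $A_{x_j}$ by $\tilde A_{x_j}$. Thus

$$(\Pi k)(z)=(\Psi\tilde A_{x_1}\cdots\tilde A_{x_q}A_{z'}F)(s_0).$$

Define random vectors by $V_0=A_{z'}F$ with $z'\sim p^{N-qm}$, and $V_{j+1}=\tilde A_xV_j$ with a fresh $x\sim p^m$ for each $j\ge0$. Let $a_j=\mathbb E[(\Psi V_j)(s_0)^2]$. Then $\|\Pi k\|^2=a_q$.

For any fixed $V$ and $s$, expanding the square and using $\|\psi\|=1$ gives

$$\mathbb E_x[(\tilde A_xV)(s)^2]=\mathbb E_x[V(sx)^2]-(\Psi V)(s)^2.$$

Write $\|V\|_\pi^2=\sum_s\pi(s)V(s)^2$. Averaging over $s\sim\pi$ and using stationarity,

$$\mathbb E_x\|\tilde A_xV\|_\pi^2=\|V\|_\pi^2-\|\Psi V\|_\pi^2\le\|V\|_\pi^2-\pi(s_0)(\Psi V)(s_0)^2.$$

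Since $\|V_0\|_\pi=1$, telescoping gives $\sum_{j\ge0}a_j\le1/\pi(s_0)$.

**Step 4: bounding the term $a_q$.** Let $\alpha$ be row $s_0$ of $\Psi$, and let $\mathcal T(X)=\mathbb E_x[\tilde A_xX\tilde A_x^\top]$. Then $a_j=\alpha\,\mathcal T^j(X_0)\,\alpha^\top$, where $X_0=\mathbb E[V_0V_0^\top]$.

As $X$ ranges over $n\times n$ matrices, the sequences $(\alpha\,\mathcal T^j(X)\,\alpha^\top)_{j\ge0}$ form a shift-invariant space of dimension at most $n^2$. Lemma A.1 gives

$$a_q\le\frac{n^2}{(q+1)\pi(s_0)}\le\xi_0^2.$$

This proves (5). ∎

### A.3 Proof of Lemma 4.4

A training string has length $N+m$ with probability $\Omega(1/T)$, so we can collect such strings by rejection. For $m=0$, average the labels (3).

For $m\ge1$, apply Theorem 4.3 to $w(z)=g(yz)$. Then $\ell(x)=\Theta_{s_0x}(y)$ is within $n/\sqrt{q\pi(s_0)}\le\kappa^2/\sqrt q\le\xi$ of $\Phi\omega$.

Draw $D=\lceil q/(\zeta\xi^2)\rceil$ independent contexts $(u_i,v_i)$, and let $\phi_i(x)=g(yu_ixv_i)$. The coefficients $a_i^*=\omega(u_i,v_i)/D$ satisfy

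$$\mathbb E\Big\|\sum_ia_i^*\phi_i-\Phi\omega\Big\|^2\le q/D\le\zeta\xi^2,\qquad\mathbb E\|a^*\|_1\le\sqrt q.$$

Let $B=\lceil\sqrt q/\zeta\rceil$. By Markov's inequality, with probability at least $1-2\zeta$ we have $\|a^*\|_1\le B$ and $\|\sum_ia_i^*\phi_i-\ell\|\le2\xi$.

Up to an additive constant, the squared error of a coefficient vector $a$ is

$$\sum_{i,j}a_ia_j\langle\phi_i,\phi_j\rangle-2\sum_ia_i\langle\phi_i,\ell\rangle.$$

By (3), each inner product is the mean of an observable $\pm1$ variable. By Hoeffding's inequality, polynomially many examples estimate all of them within $\xi^2/(3B^2)$ with probability at least $1-\zeta$. Using one sample for all entries keeps the estimated objective convex. It is within $\xi^2$ of the true objective whenever $\|a\|_1\le B$.

Minimize the estimated objective over this ball to accuracy $\xi^2$, which takes polynomial time. The result has squared error at most $4\xi^2+3\xi^2\le9\xi^2$. ∎

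### A.4 Proof of Lemma 4.5

**Signatures.** Draw $r=O(\kappa^4\gamma^{-2}\log(\kappa/\gamma))$ independent copies $y_1,\dots,y_r$ of $y$. Let $\vartheta(s)=(\Theta_s(y_i))_{i\le r}$, and use the norm $|a|=r^{-1}\sum_i|a_i|$ on $\mathbb R^r$. By Hoeffding's inequality, with probability at least $1-\gamma$,

$$\mathbb E_y|\Theta_s(y)-\Theta_{s'}(y)|\le|\vartheta(s)-\vartheta(s')|+\gamma/\kappa^2\qquad\text{for all }s,s'. \tag{6}$$

Apply Lemma 4.4 for every $y_i$ and every $m<2\kappa$, with $\zeta=\gamma/(r\kappa)$. With probability $1-O(\gamma)$, this gives a computable map $\hat\vartheta$ satisfying

$$\mathbb E_{x\sim p^m}|\hat\vartheta(x)-\vartheta(s_0x)|\le3\xi\qquad\text{for all }m<2\kappa.$$

**Prefixes and suffixes.** Let $\mathcal A$ and $\mathcal B$ each consist of the empty string and $b$ fresh samples from $U$. Put $W=\mathcal A\cup\mathcal A\Sigma$ and $\lambda=\gamma/\kappa^3$. With probability $1-O(\gamma)$, all of the following hold.

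1. Every state equals $s_0u$ for some $u\in\mathcal A$.
2. For all $s,s'\in S$ and $w\in\Sigma^*$, some $v\in\mathcal B$ has $(sv,s'v)=(sw,s'w)$.
3. $|\hat\vartheta(uv)-\vartheta(s_0uv)|\le\lambda$ for all $u\in W$ and $v\in\mathcal B$.

Items 1 and 2 comprise at most $n+n^4\le2\kappa^4$ distinct events. By coverage, each fails with probability at most $(1-\kappa^{-2})^b\le\gamma/(2\kappa^4)$.

Item 3 concerns $O(\kappa b^2)$ strings, since $|\Sigma|\le\kappa$. Each has length $m<2\kappa$. Given the lengths of its parts, it has i.i.d. letters except for at most one fixed letter, so its density with respect to $p^m$ is at most $\kappa$. By Markov's inequality, it violates item 3 with probability at most $3\kappa\xi/\lambda$. The total is $O(\kappa^5b^2\xi/\gamma)=O(\gamma)$.

**Merging.** Link $u,u'\in W$ if $|\hat\vartheta(uv)-\hat\vartheta(u'v)|\le2\lambda$ for all $v\in\mathcal B$. By repeated merging, compute the smallest equivalence relation $\sim$ on $W$ that contains all links and satisfies

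$$u\sim u'\ \Longrightarrow\ u\sigma\sim u'\sigma\qquad(u,u'\in\mathcal A,\ \sigma\in\Sigma). \tag{7}$$

By item 3, strings reaching the same state are linked. Together with item 1, this shows that there is an equivalence relation $\equiv$ on $S$ such that $u\sim u'$ if and only if $s_0u\equiv s_0u'$. By item 1 and (7), it is a congruence.

We can read off the quotient. Its states are the $\sim$-classes, and its start state is the class of the empty string. Each class contains some $u\in\mathcal A$ and moves on $\sigma$ to the class of $u\sigma$.

**The classes have small diameter.** Define the pseudometric

$$\Delta(s,s')=\max_{w\in\Sigma^*}|\vartheta(sw)-\vartheta(s'w)|.$$

Join two states when their distance is at most $4\lambda$. Letters do not increase $\Delta$, so the connected components of this graph form a congruence.

By items 2 and 3, linked strings reach states at distance at most $4\lambda$. Hence the relation "$s_0u$ and $s_0u'$ lie in the same component" contains all links and satisfies (7). By minimality, it contains $\sim$.

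So if $s\equiv s'$, the two states are joined by a path with fewer than $n$ edges. This gives $|\vartheta(s)-\vartheta(s')|\le4n\lambda\le4\gamma/\kappa^2$, and (4) follows from (6). ∎

### A.5 Proof of Lemma 4.6

For a class $c$ and a string $z$, let

$$\bar F_c(z)=\sum_{s\in c}\pi(s\mid c)F(sz).$$

Write a string from $P'$ as $yz=uv$, where $z=z_1v$ and $u=yz_1$.

**Step 1: forgetting the state within its class.** By the definition of $\Theta$,

$$\mathbb E[g(yz)f^*(yz)]=\mathbb E_y[\Theta_{s_0y}(y)],\qquad\mathbb E[g(yz)\bar F_{[y]}(z)]=\mathbb E_y\sum_s\pi(s\mid[y])\Theta_s(y).$$

By (4), these differ by at most $\sum_{s\equiv s'}\mathbb E_y|\Theta_s(y)-\Theta_{s'}(y)|\le5\gamma$.

**Step 2: moving the cut to the last $\tau$ letters.** Let $s\sim\pi$, and define $E_\ell=\mathbb E[\bar F_{[s]}(x)^2]$ for an independent $x\sim p^\ell$. The state $sz_1$ has law $\pi$ and is independent of $v$, so

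$$\bar F_{[s]}(z_1v)=\mathbb E\big[F(sz_1v)\mid[s],z_1,v\big],\qquad\bar F_{[sz_1]}(v)=\mathbb E\big[F(sz_1v)\mid[sz_1],v\big].$$

Since $\equiv$ is a congruence, $[s]$ and $z_1$ determine $[sz_1]$. The second conditioning is therefore coarser than the first, which gives

$$\mathbb E\big(\bar F_{[s]}(z_1v)-\bar F_{[sz_1]}(v)\big)^2=E_N-E_\tau.$$

The same argument for other lengths shows that $E_\ell$ is nondecreasing.

Let $\chi$ be the law of a pair $(s,s')$ in which $s\sim\pi$ and $s'$ is a fresh draw from $\pi(\cdot\mid[s])$. Let $K$ be the pair chain. Then $E_\ell$ is the mean of $F(s)F(s')$ under $\chi K^\ell$.

The average $\chi_j=j^{-1}\sum_{\ell<j}\chi K^\ell$ satisfies $\|\chi_j-\chi_jK\|_1\le2/j$ and $\chi_jK^\infty=\chi K^\infty$. Let $E_\infty$ be the mean of $F(s)F(s')$ under $\chi K^\infty$. By Lemma 4.2,

$$\Big|\frac1j\sum_{\ell<j}E_\ell-E_\infty\Big|\le\frac{16\kappa^3}{j}\qquad\text{for all }j\ge1.$$

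By monotonicity, $E_\ell$ increases to $E_\infty$, and $E_N-E_\tau\le16\kappa^3/\tau\le16\gamma^2$. Cauchy–Schwarz and (2) now give $\mathbb E|\bar F_{[y]}(z)-\bar F_{[u]}(v)|=O(\gamma)$.

If $M$ is a permutation automaton, then $\pi$ is uniform. Each letter induces a surjection, and hence a bijection, on the classes, so it maps each class bijectively onto a class. Thus $\bar F_{[y]}(z)=\bar F_{[u]}(v)$ exactly, even for $\tau=0$.

In both cases, Steps 1 and 2 give

$$\big|\mathbb E[g(uv)f^*(uv)]-\mathbb E[g(uv)\bar F_{[u]}(v)]\big|=O(\gamma). \tag{8}$$

**Step 3: replacing the prefix.** Let $u'$ be a conditionally independent copy of $u$ given $[u]$, and let $\nu$ be the law of $s_0u$. The expected correlation of $h$ with $f^*$ is $\mathbb E[g(u'v)f^*(uv)]$. Exchanging $u$ and $u'$, this equals

$$\mathbb E[g(uv)f^*(u'v)]=\mathbb E\Big[g(uv)\sum_s\nu(s\mid[u])F(sv)\Big].$$

It differs from $\mathbb E[g(uv)\bar F_{[u]}(v)]$ by at most

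$$\sum_c\nu(c)\,\|\nu(\cdot\mid c)-\pi(\cdot\mid c)\|_1\le2\|\nu-\pi\|_1\le\gamma,$$

where we used (2). The loss of a classifier is $(1-\text{correlation})/2$, so (8) completes the proof. ∎

### A.6 Proof of Theorem 4.7

Compute the quotient of Lemma 4.5. By (2) and Lemma 4.2, $\Pr[[u]=c]\ge1/(2\kappa^2)$ for each class $c$. So rejection sampling produces the prefixes of Lemma 4.6 in polynomial time.

By Markov's inequality, one draw of these prefixes gives a loss at most $\gamma$ above the mean with probability at least $\gamma/2$. Make $O(\gamma^{-1}\log(1/\gamma))$ independent draws, and select the best on $O(\gamma^{-2}\log(1/\gamma))$ fresh examples from $P'$. With probability $1-O(\gamma)$, the selected classifier has $L_{P'}(h)\le L_{P'}(g)+O(\gamma)$.

Since $\mathrm{TV}(P,P')\le2\gamma$, the same holds under $P$. Now apply Lemma 4.1. Running the algorithm with $\gamma$ divided by a sufficiently large constant gives the stated error and failure probability. ∎

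### A.7 Proof of Theorem 4.8

We first bound the mixing time of the state chain $K$. It is irreducible and aperiodic, so all entries of $K^{n^2}$ are positive by Wielandt's theorem.

Let $\phi$ have mean zero under $\pi$ and $\|\phi\|_\pi=1$, and put $d=1-\|K^{n^2}\phi\|_\pi^2$. For each $j<n^2$,

$$\sum_{s,s'}\pi(s)K(s,s')\big(K^j\phi(s')-K^{j+1}\phi(s)\big)^2=\|K^j\phi\|_\pi^2-\|K^{j+1}\phi\|_\pi^2\le d.$$

Every nonzero weight $\pi(s)K(s,s')$ is at least $\kappa^{-3}$. So along each edge, the difference in parentheses has absolute value at most $\sqrt{\kappa^3d}$.

Following a path of length $n^2$ from $s_0$ to any state $s'$ gives $|\phi(s')-K^{n^2}\phi(s_0)|\le n^2\sqrt{\kappa^3d}$. As $\phi$ has variance one, $d\ge\kappa^{-7}$. Iterating this contraction and using $\|\cdot\|_\infty\le\kappa\|\cdot\|_\pi$, we obtain $t_0=O(\kappa^9\log(\kappa/\gamma))$ such that $\|K^{t_0}(s,\cdot)-\pi\|_1\le\gamma$ for all $s$.

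Let $\tau'=\tau+t_0$. Replace the last $\tau'$ emission distributions of $Q$ by $p$, one position at a time. This changes the law of the string by at most $\tau'\epsilon$ in $\ell_1$. Hence

$$\mathrm{TV}(Q_\tau,\pi\otimes p^\tau)\le\tau'\epsilon+\gamma.$$

By (2), $\mathrm{TV}(P_\tau,\pi\otimes p^\tau)=O(\gamma)$. Apply Theorem 4.7 and rescale $\gamma$. ∎

### A.8 Proof of Theorem 4.9

Condition on the success of the algorithm of Theorem 4.7, which includes (4). We show that $F$ is constant on each class.

In case (a), a quotient with one class would make $h$ depend only on the last $\tau$ letters. Since $L_P(h)\le L_P(g)+\gamma$, this contradicts the hypothesis. As $M$ is simple, all classes are singletons.

In case (b), let $\bar F_c$ be the average of $F$ on $c$, and put $\beta=Cn^2\gamma$. Inequality (8) with $\tau=0$, transferred from $P'$ to $P$, gives

$$\sum_s\Pr_P[s_0x=s]\cdot\mathbb E_P[g(x)f^*(x)\mid s_0x=s]\cdot\big(1-F(s)\bar F_{[s]}\big)=O(\gamma).$$

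In each term, the first factor is at least $1/(4n)$ by (2), the second is at least $2\beta$, and the third is nonnegative. If the class of $s$ contains both labels, the third factor is at least $2/n$. The sum is then at least $\beta/n^2=C\gamma$, which is impossible for large enough $C$.

Finally, each state is the final state of a training string with probability $\Omega(\kappa^{-2})$. With probability at least $1-\gamma$, a further $O(\kappa^2\log(\kappa/\gamma))$ examples reveal the label of every class. ∎

### A.9 Proof of Lemma 5.1

After $k$ common letters, any two states have the same first component. From then on, the pair chain runs on triples $(a,r,r')\in\Sigma^k\times R^2$.

Because each $\rho_{a\sigma}$ is a permutation, the law $p^k(a)/|R|^2$ on triples is stationary. It is positive everywhere, so every triple is recurrent. Each edge has stationary flow at least $\eta^{k+1}/|R|^2$.

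By Kac's formula, applied in the closed class of an edge, the mean time between traversals of that edge is at most $|R|^2\eta^{-k-1}$. This also bounds the expected time to travel from its head back to its tail.

Within a closed class, any triple can be reached from any other by a path with at most $|\Sigma|^k|R|^2\le\eta^{-k}|R|^2$ edges. Reversing such a path one edge at a time bounds all expected hitting times within the class by $H=|R|^4\eta^{-2k-1}$.

Now fix $s,s'$ and $w$. If $|w|\le k$, a random string begins with $w$ with probability at least $\eta^k$. Otherwise, it begins with the first $k$ letters of $w$ with at least that probability, and the pair is then in the closed class of $(sw,s'w)$. By Markov's inequality, it reaches $(sw,s'w)$ within $2H$ further steps with probability at least $1/2$.

In both cases, the pair chain visits $(sw,s'w)$ before time $\kappa$ with probability at least $\eta^k/2\ge1/\kappa$. Averaging over the $\kappa$ lengths gives the bound $\kappa^{-2}$. The remaining conditions hold because $n\le H\le\kappa$ and $1/\eta\le H\le\kappa$. ∎
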